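# Long-Packet Capacity of the Erasure Relay Channel with a Weak or a Very Strong Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the primitive erasure relay channel, each packet is lost with probability $\varepsilon$ at the relay and, independently, with probability $\delta$ at the destination. The relay has a noiseless link of limited capacity to the destination, which is not told the relay's erasure pattern. Mondelli, Hassani and Urbanke proposed a scheme for this channel that chains compress-and-forward with decode-and-forward. We prove that the gap between their rate and capacity, in bits per packet, vanishes as the packet length grows in three cases:

- for every link capacity, if $\varepsilon>\delta$;
- for every link capacity, if $\varepsilon\le\delta e^{-4/(1-\delta)}$;
- on an interval of high rates, for arbitrary $\varepsilon,\delta\in(0,1)$.

In these cases we obtain the exact limiting overhead caused by the unknown erasure pattern, over all codes and all relay functions. The statement for every link capacity is false at $\varepsilon=\delta$, and also if the constant $4$ is replaced by a constant below $1$. For the binary channel with $\varepsilon\le\delta e^{-4/(1-\delta)}$, we show that chaining is exactly optimal among linear schemes, and that nonlinear codes beat it just above the decode-and-forward rate.

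## I. Introduction

In the relay channel of van der Meulen [1], a third terminal overhears a source and helps it to reach a destination. Cover and El Gamal [2] gave the cut-set upper bound, together with the decode-and-forward and compress-and-forward strategies. The channel is called *primitive* when the relay reaches the destination over a separate noiseless link [3]. Its capacity remains unknown even when both links out of the source are erasure channels.

The difficulty in the erasure case lies in the erasure pattern. If the destination is told which packets the relay has lost, the cut-set bound is achievable [4]. Otherwise, part of the link must be spent on saying which information is being forwarded. The relay can reduce this overhead by discarding some packets, or by using the structure of the code to fill in some erasures. Bennatan, Shamai and Calderbank [5] pursued the second idea with LDPC codes. Mondelli, Hassani and Urbanke [6] improved on their example by chaining compress-and-forward with decode-and-forward. The chaining rate was later shown to be contained in the mixed strategy of Cover and El Gamal [7].

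Upper bounds below the cut-set bound appear in [8]–[11]. The one closest to our work is due to El Gamal, Gohari and Nair [12]. Converses that meet an achievable rate below the cut-set bound are known for channels with a special noise or state structure [13], [14]. For the erasure relay channel, we know of no matching converse at rates strictly between the rate of the better single receiver and the rate of the two receivers together.

This paper gives such a converse in the limit of long packets. When the relay hears worse than the destination ($\varepsilon>\delta$), or much better ($\varepsilon\le\delta e^{-4/(1-\delta)}$), we determine the whole capacity curve up to an additive term that tends to zero. For all other erasure probabilities we do so at high rates. In each case the scheme of [6] is asymptotically optimal, and the bound of [12] is not tight. We do not determine the capacity for a fixed packet length.

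The proof uses auxiliary receivers, in the spirit of Gohari and Nair [15], and modifies them one coordinate at a time, as in the Csiszár–Körner identity [16]. It also uses the area theorem for EXIT functions [17] and a form of the threshold argument of Bollobás and Thomason [18]. Threshold results were applied to EXIT functions in [19]. The new ingredient is a two-stage interpolation that discloses only *unerased* positions in its first stage, and moves two receivers at different speeds.

Section II collects the known bounds. Section III contains the results and their proofs. Section IV gives numerical examples, and Section V discusses what remains open.

## II. Existing Upper and Lower Bounds

Logarithms are natural, $h$ is the binary entropy function, and $\bar a=1-a$. A packet $X$ takes one of $q$ values, and $L=\ln q$. The relay observes $Z$, which is $X$ erased with probability $\varepsilon$. The destination observes $Y$, which is $X$ erased with probability $\delta$. All erasures are independent, $\varepsilon,\delta\in(0,1)$, and $E$ is the indicator of an erasure at the relay.

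After $n$ channel uses, the relay sends a function $J$ of its observations that takes at most $e^{nC_{\rm RD}}$ values. Requiring the relay to be causal does not change the capacity [3]. We write rates as $R=rL$ and set
$$r_0=1-\min\{\varepsilon,\delta\},\qquad r_\infty=1-\varepsilon\delta .$$

### A. Cut-Set Upper Bound

The cut-set bound reads
$$R\le\min\{(1-\delta)L+C_{\rm RD},\ r_\infty L\}.$$
For $r\in[r_0,r_\infty]$, write the infimum of the link capacities that support the rate $rL$ as
$$(r-1+\delta)L+\Gamma_q(r).$$
We call $\Gamma_q$ the *overhead*. Knowing $\Gamma_q$ is equivalent to knowing the capacity. The cut-set bound says only that $\Gamma_q\ge0$.

### B. Strengthened Cut-Set Upper Bound

By [12, Proposition 1], every achievable rate satisfies
$$R\le I(X;Y,V)-I(V;X|Z),\qquad R\le I(X;Y)+C_{\rm RD}-I(V;Z|X,Y)\tag{1}$$
for some $p(x)p(v|x,z)$.

### C. Decode-and-Forward and Compress-and-Forward Lower Bounds

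Direct transmission (if $\varepsilon\ge\delta$) or decode-and-forward (if $\varepsilon<\delta$) meets the cut-set bound up to the rate $r_0L$. Hence $\Gamma_q(r_0)=0$.

Compress-and-forward achieves $I(X;\hat Z,Y)$ when $C_{\rm RD}\ge I(Z;\hat Z|Y)$. Let $X$ be uniform, and obtain $\hat Z$ from $Z$ by further erasures, with total erasure probability $p\in[\varepsilon,1]$. This achieves $r=1-\delta p$ with overhead
$$\Phi(r)=h(\varepsilon)-p\,h(\varepsilon/p),\qquad p=(1-r)/\delta .\tag{2}$$
The function $\Phi$ is convex and increasing, with $\Phi'(r)=-\delta^{-1}\ln(1-\varepsilon/p)$.

### D. Chaining Lower Bound

Two codes can be used one after the other, with the link shared between them. Thus $\Gamma_q$ is convex, and hence nondecreasing. The chaining scheme of [6], stated there for $q=2$, combines the strategies of Section II-C in this way. It gives
$$\Gamma_q\le\Gamma\le h(\varepsilon)\quad\text{for every }q,\tag{3}$$
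where $\Gamma$ is the largest convex function on $[r_0,r_\infty]$ that lies below $\Phi$ and vanishes at $r_0$.

We will describe $\Gamma$ by its tangents. Let $\lambda_0=-\delta/\ln(1-\varepsilon)$. For $\lambda\in(0,\lambda_0]$, the slope of $\Phi$ equals $1/\lambda$ at $r_\lambda=1-\varepsilon\delta/(1-e^{-\delta/\lambda})$, and
$$g(\lambda):=\max_r\{r-1+\varepsilon-\lambda\Phi(r)\}=\varepsilon\big[1-\lambda\ln(e^{\delta/\lambda}-1)\big]-\lambda h(\varepsilon).$$
The function $g$ decreases strictly from $\varepsilon(1-\delta)$ to $\varepsilon-\delta$. Let $\lambda_*$ be its zero if $\varepsilon<\delta$, and let $\lambda_*=\lambda_0$ otherwise. Then
$$\Gamma(r)=\sup_{0<\lambda\le\lambda_*}\frac{r-1+\varepsilon-g(\lambda)}{\lambda}.\tag{4}$$
For $\varepsilon\ge\delta$ we have $\Gamma=\Phi$. For $\varepsilon<\delta$, the function $\Gamma$ is linear up to $r_{\lambda_*}$ and equals $\Phi$ afterwards.

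### E. Partial Decode-Compress-and-Forward Lower Bound

By [2, Theorem 7], specialized as in [6], the rate
$$\min\{I(U;Z)+I(X;\hat Z,Y|U),\ I(X;Y)+C_{\rm RD}-I(Z;\hat Z|U,X)\}\tag{5}$$
is achievable for any $p(u,x)p(\hat z|u,z)$ with $C_{\rm RD}\ge I(Z;\hat Z|U,Y)$.

## III. Main Result

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$ and $r\in[r_0,r_\infty]$. Then*
$$\lim_{q\to\infty}\Gamma_q(r)=\Gamma(r)$$
*in each of the following cases:*

*(i) $\varepsilon>\delta$;*

*(ii) $\varepsilon\le\delta e^{-4/(1-\delta)}$;*

*(iii) $r\ge r_1$, for a threshold $r_1=r_1(\varepsilon,\delta)<r_\infty$.*

*In cases (i) and (ii), the difference between the capacity and the chaining rate tends to zero as $q\to\infty$, uniformly in $C_{\rm RD}$.*

**Remark 2.** The theorem does not follow from (1). Let $X$ be uniform, and let $V$ be an erased copy of $X$ whose erasure indicator $\hat E$ is correlated with $E$. Put $\gamma=P(E=1,\hat E=0)$. Then (1) allows the rate $r=1-\delta P(\hat E=1)-\gamma$ with overhead $I(E;\hat E)$.

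Compress-and-forward corresponds to $\gamma=0$. A small $\gamma>0$ lowers $r$ by $O(\gamma)$, but it lowers the overhead by $\gamma\ln(1/\gamma)-O(\gamma)$. This choice can also be time-shared with $V=X$. Hence, at every $r\in(r_0,r_\infty)$, the lower bound on the overhead given by (1) stays below $\Gamma(r)$ by a margin independent of $q$.

The next statement shows that restrictions of the kind made in Theorem 1 are necessary.

**Proposition 3.** *(a) Suppose that $\varepsilon=\delta$, or that $\varepsilon=\delta e^{-b/(1-\delta)}$ with $b\in(0,1)$ fixed and $\delta$ close enough to $1$. Then $\sup_q\Gamma_q(r)<\Gamma(r)$ for $r$ slightly above $r_0$.*

*(b) If $\varepsilon<\delta$, then $\Gamma_2(r_0+t)=o(t)$ as $t\downarrow0$. In particular, $\Gamma_2(r)<\Gamma(r)$ for $r$ slightly above $r_0$.*

The converse also has an exact consequence for $q=2$. Call a scheme *linear* if it has the following form. The codeword is an $\mathbb F_2$-linear function of the message $M$. The relay sends a header $N$, which is any function of its erasure pattern. It then sends a fixed number of linear functions of $M$ that are specified by $N$ and computable from the bits it has received.

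**Corollary 4.** *Let $q=2$, $\varepsilon\le\delta e^{-4/(1-\delta)}$ and $r\in[r_0,r_\infty]$. The infimum of the link capacities with which linear schemes achieve the rate $r\ln2$ is $(r-1+\delta)\ln 2+\Gamma(r)$. Thus chaining is optimal among linear schemes, and linear schemes fall short of capacity for $r$ slightly above $r_0$.*

### A. Proof of Theorem 1

We first describe the idea. The slack in Remark 2 comes from an auxiliary variable that knows a few packets lost by the relay. Our interpolation ensures that the logarithmic saving arises only for packets that the relay can recover by itself from the structure of the code. If it can do so with probability $c$, then the same packet is recoverable with probability at least about $c^s$ once the erasure probability is multiplied by $s<1$. Part of the direct observation is then redundant. This costs an amount of order $c\ln(1/c)$, which offsets the saving.

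In this subsection and the next, $X,Y,Z,E$ are vectors of length $n$. The law of $X$ is arbitrary, and $J$ is any function of $Z$. Let $Z^{(t)}$ be $X$ with each coordinate erased independently with probability $t$, and define the EXIT function
$$\chi(t)=\frac1{nL}\sum_{i=1}^nH\big(X_i\mid Z^{(t)}_{\sim i}\big),$$
where the subscript $\sim i$ means that coordinate $i$ is omitted. This function is nondecreasing and takes values in $[0,1]$. Differentiating with respect to each erasure probability gives the area theorem [17],
$$H(X|Z^{(t)})=nL\int_0^t\chi(u)\,du.\tag{6}$$

For $\lambda>0$, define
$$G=\frac{H(X|Z)-H(X|Y,J)}{nL}-\frac{\lambda}{n}I(J;E|X).$$
Since $I(X;Z)\le n(1-\varepsilon)L$,
$$\frac{I(X;Y,J)}{nL}\le1-\varepsilon+G+\frac\lambda nI(J;E|X).\tag{7}$$

**Lemma 5.** *Fix $\varepsilon,\delta$ and $\lambda\in(0,\lambda_*]$. Along any sequence of choices of $(q,n,X,J)$ with $q\to\infty$, we have $G\le g(\lambda)+o(1)$, provided that one of the following holds:*

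*(a) $\chi(\varepsilon)\to1$;*

*(b) $\varepsilon\le\delta e^{-4/(1-\delta)}$;*

*(c) $\lambda\le\lambda_1$, for a threshold $\lambda_1=\lambda_1(\varepsilon,\delta)\in(0,\lambda_*]$.*

We deduce the theorem from the lemma. For each $q$, take $C_{\rm RD}=(r-1+\delta)L+\Gamma_q(r)+1/L$. By Fano's inequality, there is a code whose codeword $X$ and relay message $J$ satisfy $I(X;Y,J)\ge n(rL-1/L)$. As $H(J|X,Y)=H(J|X)=I(J;E|X)$, we also have
$$I(X;Y,J)\le I(X;Y)+nC_{\rm RD}-I(J;E|X).$$
By (6), $I(X;Y)=nL\int_\delta^1\chi(t)\,dt$. Therefore
$$\frac1nI(J;E|X)+L\int_\delta^1(1-\chi(t))\,dt\le\Gamma_q(r)+\frac2L.\tag{8}$$
Whenever Lemma 5 applies, (7) and (8) give
$$\liminf_{q\to\infty}\Gamma_q(r)\ge\frac{r-1+\varepsilon-g(\lambda)}\lambda.\tag{9}$$

In case (i), (3) and (8) yield $(\varepsilon-\delta)(1-\chi(\varepsilon))=O(1/L)$, so (a) holds. In case (ii), (b) holds. In both cases (9) is valid for all $\lambda\le\lambda_*$, and (3) and (4) give the limit. In case (iii), take $r_1=r_{\lambda_1}$. For $r\ge r_1$, the supremum in (4) can be restricted to $\lambda\le\lambda_1$.

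The functions $\Gamma_q$ are monotone and $\Gamma$ is continuous. Hence $\Delta_q=\sup_r(\Gamma(r)-\Gamma_q(r))$ tends to zero in cases (i) and (ii). If a rate $R$ is achievable with a given link, then chaining achieves $R-\Delta_q$ with the same link, because $\Gamma$ is nondecreasing. This proves the last assertion. ∎

### B. Proof of Lemma 5

We use two elementary facts. First, let $V-V'-X_i$ be a Markov chain, and let $Q(\cdot|V)$ be any probability mass function that depends on $V$. The ratio $Q(X_i|V)/P(X_i|V')$ has mean at most $1$, so it exceeds $e^t$ with probability at most $e^{-t}$. Hence
$$\mathbb E\Big[\Big(\ln\frac{Q(X_i|V)}{P(X_i|V')}\Big)^+\Big]\le1.\tag{10}$$

Second, put $\eta(a,b)=(a+b)\,h\big(a/(a+b)\big)$. This function is nondecreasing in $b$, and
$$\eta(a,b)\le a\ln\frac1t+b\ln\frac1{1-t}\qquad(0<t<1),\tag{11}$$
with equality at $t=a/(a+b)$.

**Step 1: two auxiliary receivers.** Fix a weight $w\in(0,1]$, and let $w_1=w$, $w_2=1-w$. Set
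$$\sigma_0=0,\quad\sigma_1=\frac{w\delta}\lambda,\quad\sigma_2=\frac\delta\lambda,\qquad\rho=\frac{e^{w\delta/\lambda}-1}{e^{w/\lambda}-1},\qquad\sigma_j'=\ln\Big(1+\frac{e^{\sigma_j}-1}\rho\Big),$$
$$m=\frac w\lambda-\ln(e^{\sigma_1}-1),\qquad\nu=\frac1\lambda-m-\ln(e^{\sigma_2}-1).$$
Then $\rho\in(0,1)$, $\sigma_1'=w/\lambda$, $m+\ln\rho>0$, and
$$g(\lambda)=\lambda[\varepsilon(m+\nu)-h(\varepsilon)].\tag{12}$$

Define $s_k$ and $v_k$ by
$$\sum_{k\le j}w_ks_k=\lambda\sigma_j',\qquad\sum_{k\le j}w_kv_k=\lambda\big[m+\ln(e^{\sigma_j}-1)\big],\qquad j=1,2.\tag{13}$$
Thus $s_1=v_1=1$. If $w=1$, then $\nu=0$, the second receiver has no weight, and we put $s_2=v_2=1$. If $w<1$, then
$$0<\frac{w_2s_2}\lambda=\sigma_2'-\sigma_1'\le\ln\frac{e^{\sigma_2'}-1}{e^{\sigma_1'}-1}=\frac{w_2v_2}\lambda,\qquad w_2(1-v_2)=\lambda\nu .$$
We will only use weights with $\nu\ge0$, so that $0<s_2\le v_2\le1$.

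Flag each position not erased at the relay independently with probability $1-\rho$. Erased positions are never flagged. Let $F_i$ be the flag indicator, and let $T_1,\dots,T_n$ be independent and uniform on $[0,1]$. Each coordinate is given one of three types. Receiver $k\in\{1,2\}$ observes a label, together with either $X_i$ or an erasure symbol:

| Type | Label | Receiver $k$ sees $X_i$ if and only if |
|---|---|---|
| 0 | none | $T_i>\delta$ |
| 1 | $F_i$ | $F_i=1$ or $T_i>s_k$ |
| 2 | $(F_i,E_i)$ | $E_i=0$ or $T_i>v_k$ |

Let $W^k$ be the vector of observations of receiver $k$. Since $s_1=v_1=1$, each $W^1_i$ is a function of $W^2_i$. Consider the potential
$$\Psi=\lambda H(E\mid X,J,\text{labels})-\frac1L\sum_kw_kH(X|J,W^k).$$
When all coordinates have type 0,
$$\Psi=\lambda H(E|X,J)-H(X|Y,J)/L.$$
When all have type 2,
$$\Psi=-\big[w_1H(X|Z)+w_2H(X|Z^{(\varepsilon v_2)})\big]/L.$$
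Let $\Delta\Psi$ be the first value minus the second. By (6),
$$G=\varepsilon w_2\int_{v_2}^1\chi(\varepsilon s)\,ds+\frac{\Delta\Psi}n-\lambda h(\varepsilon).\tag{14}$$
In the first stage we change the coordinates one at a time from type 0 to type 1. In the second stage we change them one at a time from type 1 to type 2.

**Step 2: changing one coordinate.** Suppose that coordinate $i$ is being changed. Let $V_k=(J,W^k_{\sim i})$. Let $\mathcal F$ be generated by $X$, $J$, $T_{\sim i}$ and the current labels of the other coordinates. The variables
$$\alpha=P(E_i=1|\mathcal F),\qquad y_k=\min\Big\{1,\ \frac1L\ln\frac1{P(X_i|V_k)}\Big\}$$
are $\mathcal F$-measurable.

Before or after the change, let $\zeta$ consist of the label of coordinate $i$ and the indicator that receiver $k$ sees $X_i$. It takes at most four values, and
$$I(X;W^k_i|V_k)=I(X;\zeta|V_k)+\mathbb E\Big[\mathbf 1\{\text{seen}\}\ln\frac1{P(X_i|V_k,\zeta)}\Big].$$
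Removing $\zeta$ from the last conditioning changes the expectation by a partial sum of the nonnegative divergences that make up $I(X_i;\zeta|V_k)\le\ln4$. By (10) with $Q$ uniform, the truncation in $y_k$ costs at most $1/L$. Hence
$$\frac1LI(X;W_i^k|V_k)=\mathbb E\big[P(\text{seen}|\mathcal F)\,y_k\big]+O(1/L),$$
with an absolute constant. For types 0, 1 and 2, the probability given $\mathcal F$ that $X_i$ is not seen equals $\delta$, $s_k(\alpha+\rho\bar\alpha)$ and $v_k\alpha$, respectively.

The entropy $H(E|X,J,\text{labels})$ decreases by $I(E_i;F_i|\mathcal F)$ in the first stage and by $H(E_i|\mathcal F,F_i)$ in the second. Up to $O(1/L)$, the decrease of $\Psi$ is therefore
$$\mathbb E\Big[\lambda h(\alpha)-\lambda\eta(\alpha,\rho\bar\alpha)+\sum_kw_ky_k\big(s_k(\alpha+\rho\bar\alpha)-\delta\big)\Big]$$
in the first stage, and
$$\mathbb E\Big[\lambda\eta(\alpha,\rho\bar\alpha)+\sum_kw_ky_k\big(v_k\alpha-s_k(\alpha+\rho\bar\alpha)\big)\Big]$$
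in the second.

Since $V_1$ is a function of $V_2$, (10) lets us replace $y_2$ by $\min\{y_1,y_2\}$ at a cost of at most $1/L$. Write $y_k=\int_0^1\mathbf 1\{y_k>\tau\}\,d\tau$. For each $\tau$, the receivers with $y_k>\tau$ are the first $j$ of them, for some $j\in\{0,1,2\}$. By (13), the two decreases become $\lambda\int_0^1\mathbb EA_j(\alpha)\,d\tau$ and $\lambda\int_0^1\mathbb EB_j(\alpha)\,d\tau$, where
$$\begin{aligned}
A_j(\alpha)&=h(\alpha)-\eta(\alpha,\rho\bar\alpha)+\sigma_j'(\alpha+\rho\bar\alpha)-\sigma_j,\\
B_0(\alpha)&=\eta(\alpha,\rho\bar\alpha),\\
B_j(\alpha)&=\eta(\alpha,\rho\bar\alpha)-\sigma_j'(\alpha+\rho\bar\alpha)+\alpha\big[m+\ln(e^{\sigma_j}-1)\big]\qquad(j=1,2).
\end{aligned}$$

For fixed $i$ and $\tau$, denote these objects in the two stages by $(\mathcal F_1,\alpha_1,j_1)$ and $(\mathcal F_2,\alpha_2,j_2)$. Then $\mathcal F_1\subseteq\mathcal F_2$. Define
$$S=\mathbb E\big[A_{j_1}(\alpha_1)+B_{j_2}(\alpha_2)\mid X\big],\qquad c=P(j_2=0\mid X,E_i=1).$$
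Note that
$$\mathbb E[\alpha_1|X]=\mathbb E[\alpha_2|X]=\varepsilon,\qquad\mathbb E[\alpha_2\mathbf 1\{j_2=0\}|X]=\varepsilon c.\tag{15}$$
Let $\langle\cdot\rangle$ denote the average over $X$, over a uniform $i$, and over a uniform $\tau\in[0,1]$. We have shown that
$$\Delta\Psi/n=\lambda\langle S\rangle+O(1/L).\tag{16}$$

**Step 3: a first bound on $S$.** We claim that
$$A_j(\alpha)\le\alpha\ln\frac1\rho\quad(j=0,1,2),\qquad B_j(\alpha)\le\alpha(m+\ln\rho)\quad(j=1,2).\tag{17}$$
The second inequality is (11) with $t=1-e^{-\sigma_j'}$. For the first, let $0\le t\le\ln(1/\rho)$ and put
$$b=\bar\alpha e^{-t},\qquad\sigma=\ln\big(1+(e^{\sigma_j}-1)e^t\big),\qquad\varphi(t)=\sigma(\alpha+b)-\eta(\alpha,b).$$
Then $A_j(\alpha)=\varphi(\ln(1/\rho))-\varphi(0)$ and $d\sigma/dt=1-e^{-\sigma}$. Using $\ln x\le x-1$, we get
$$\varphi'(t)=(1-e^{-\sigma})(\alpha+b)+b\ln\frac{(\alpha+b)e^{-\sigma}}b\le\alpha ,$$
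which proves the claim.

Moreover, $B_0(\alpha_2)\mathbf 1\{j_2=0\}\le h(\alpha_2\mathbf 1\{j_2=0\})$. By (15), (17) and Jensen's inequality,
$$S\le\varepsilon m+h(\varepsilon c)\le\varepsilon m+\varepsilon c\ln\frac e\varepsilon+\varepsilon c\ln\frac1c.\tag{18}$$

**Step 4: a bound that is also tight for decode-and-forward.** Suppose that $w=\lambda<1$ and $\varepsilon\le\delta/54$. We show that
$$S\le\varepsilon m(1-c)+c\,h(\varepsilon)+1.1\,\varepsilon c\ln\frac1c.\tag{19}$$
For $c=0$ this is (18), so let $c>0$. All probabilities and expectations in this step are conditional on $X$. We now have $\sigma_1=\delta$, $\sigma_1'=1$ and $\rho=(e^\delta-1)/(e-1)\ge\delta/(e-1)$. Put
$$u=\frac{\varepsilon c}{\varepsilon c+1-\varepsilon},\qquad z=u+\rho\bar u,\qquad\kappa=\ln\frac z\rho .$$
Then $u\le\delta c/53$ and $0\le\kappa\le u/\rho\le c/30$.

*First stage.* The quantity $A_0(\alpha)$ is the mutual information between $E_i$ and $F_i$ when $P(E_i=1)=\alpha$. We bound it by the mean divergence from the law of $F_i$ that results when $P(E_i=1)=u$:
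$$A_0(\alpha)\le\alpha\ln\frac1z+\bar\alpha d,\qquad d=\rho\ln\frac\rho z+(1-\rho)\ln\frac1{\bar u}\ge0 .$$

The map $\sigma\mapsto\ln(1+(e^\sigma-1)/\rho)$ is concave and vanishes at $0$, so $\sigma_2/\sigma_2'\ge\sigma_1/\sigma_1'=\delta$. Also,
$$(e-1)(\delta-\rho)=\sum_{l\ge2}\frac{\delta-\delta^l}{l!}\ge\frac{\delta(1-\delta)}2,\qquad(e-1)(1-\rho)=e-e^\delta\le3(1-\delta).$$
Thus $\alpha\le\delta/6$ implies $\alpha+\rho\bar\alpha\le\delta$, and hence $A_j(\alpha)\le A_0(\alpha)$. For $\alpha>\delta/6$ we use (17). With $\mathcal A=\{\alpha_1>\delta/6\}$ and $\pi=P(E_i=1,\mathcal A)$, we obtain
$$\mathbb EA_{j_1}(\alpha_1)\le\varepsilon\ln\frac1z+(1-\varepsilon)d+\kappa\pi.\tag{20}$$

*Second stage.* Define $D$ by
$$B_0(\alpha)=\alpha\ln\frac zu+\rho\bar\alpha\ln\frac z{\rho\bar u}-D(\alpha).$$
Taking $t=u/z$ in (11) gives $D\ge0$. Taking $t=eu/z\le e/30$ gives
$$D(\alpha)\ge\alpha-\rho\ln\frac{z-u}{z-eu}\ge\alpha-\frac{(e-1)u}{1-e/30}\ge\alpha-2u .$$
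Since $\mathcal A\in\mathcal F_1\subseteq\mathcal F_2$, we have $\mathbb E[\alpha_2\mathbf 1_{\mathcal A}]=\pi$ and $P(\mathcal A)\le6\pi/\delta$. As $2\kappa\le1$ and $12u/\delta\le1/2$,
$$\begin{aligned}
\mathbb E[D(\alpha_2)\mathbf 1\{j_2=0\}]&\ge2\kappa\,\mathbb E[(\alpha_2-2u)\mathbf 1_{\mathcal A}\mathbf 1\{j_2=0\}]\\
&\ge2\kappa\Big(\pi-\varepsilon(1-c)-\frac{12u\pi}\delta\Big)\ \ge\ \kappa\pi-2\kappa\varepsilon(1-c).
\end{aligned}$$
Together with (15) and (17), this yields
$$\mathbb EB_{j_2}(\alpha_2)\le\varepsilon c\ln\frac zu+\rho(1-\varepsilon)\ln\frac z{\rho\bar u}+\varepsilon(1-c)(m+\ln\rho+2\kappa)-\kappa\pi.\tag{21}$$

Adding (20) and (21) gives
$$S\le\varepsilon c\ln\frac1u+(1-\varepsilon)\ln\frac1{\bar u}+\varepsilon(1-c)(m+\kappa)=\eta(\varepsilon c,1-\varepsilon)+\varepsilon(1-c)(m+\kappa).$$
The function $c\mapsto\eta(\varepsilon c,1-\varepsilon)+\varepsilon c\ln c$ is convex, with values $0$ at $c=0$ and $h(\varepsilon)$ at $c=1$. It is therefore at most $c\,h(\varepsilon)$. Finally, $(1-c)\kappa\le\frac1{30}c\ln(1/c)$. This proves (19).

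**Step 5: the cost of recoverable erasures.** We show that, uniformly in $s\in[v_2,1]$,
$$\chi(\varepsilon s)\le1-\langle c\rangle-(1-s)\Big\langle c\ln\frac1c\Big\rangle+o(1).\tag{22}$$
We use Finner's inequality [20] in the following form. Suppose that events $\mathcal E_1,\dots,\mathcal E_K$ are functions of independent variables, and that each variable enters exactly $l$ of the events. Then $P(\bigcap_t\mathcal E_t)\le\prod_tP(\mathcal E_t)^{1/l}$.

Let $K=\lceil\sqrt L\rceil$, $l=\lceil sK\rceil$ and $s'=l/K$. Fix $i$ and condition on $E_i=1$. Generate the relay's other erasures as the union of $K$ independent sets $N_1,\dots,N_K$, each containing every position other than $i$ independently with probability $1-(1-\varepsilon)^{1/K}$. Let $Z^{[t]}$ be $X_{\sim i}$ with $N_t\cup\dots\cup N_{t+l-1}$ erased, where indices are taken modulo $K$. Its erasure probability is $1-(1-\varepsilon)^{s'}\ge\varepsilon s$. Put
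$$\iota_t=\min\Big\{1,\ \frac1L\ln\frac1{P(X_i|Z^{[t]})}\Big\},\qquad\iota^*=\max_t\iota_t .$$

Consider $V_1$ and $y_1$ at the second-stage change of coordinate $i$. No coordinate has type 0 at that time, so receiver 1 sees only packets that the relay has received. Hence $V_1$ is a function of $Z^{[t]}$, the sets $N_1,\dots,N_K$ and the flags. The sets and the flags are independent of $X$, so $V_1-Z^{[t]}-X_i$ is a Markov chain.

By (10), $\mathbb E(\iota^*-y_1)^+\le K/L$. Consequently, $\beta=P(y_1\le\tau<\iota^*|X)$ satisfies $\langle\beta\rangle\le K/L$. The event $\{j_2=0\}$ equals $\{y_1\le\tau\}$. Applying Finner's inequality conditionally on $X$, we get
$$c\le P(\iota^*\le\tau|X)+\beta\le P(\iota_1\le\tau|X)^{1/s'}+\beta .$$
Raise this to the power $s'\le1$ and average. By subadditivity and concavity of the power,
$$\langle c^{s'}\rangle\le1-\frac1n\sum_i\mathbb E\iota_1+\Big(\frac KL\Big)^{s'}\le1-\chi(\varepsilon s)+\frac1L+\Big(\frac KL\Big)^{s'}.$$
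Since $c^{s'}\ge c+(1-s')c\ln(1/c)$ and $0<v_2\le s'\le s+1/K$, (22) follows.

**Step 6: choice of the weight.** Combining (12), (14), (16) and (22), we obtain
$$G\le g(\lambda)+\lambda\Big\langle S-\varepsilon m-\varepsilon\nu c-\frac{\nu(1-v_2)}2\,\varepsilon c\ln\frac1c\Big\rangle+o(1).\tag{23}$$

In case (a), take $w=1$, so that $\nu=0$. By (22) with $s=1$, $\langle c\rangle\to0$. By (18), the average in (23) is at most $h(\varepsilon\langle c\rangle)$, which tends to zero.

In the other two cases, take $w=\lambda$ and put $t=1/\lambda-1$. Then
$$m=1-\ln(e^\delta-1),\qquad\nu=(1-\delta)t-\ln\frac{1-e^{-\delta(1+t)}}{1-e^{-\delta}},\qquad\frac{\nu(1-v_2)}2=\frac{\nu^2}{2t}.\tag{24}$$

In case (c), note that $\nu/t\to1-\delta$ as $\lambda\to0$. Choose $\lambda_1<\min\{1,\lambda_*\}$ so that $\nu\ge\ln(e/\varepsilon)$ and $\nu^2\ge2t$ for all $\lambda\le\lambda_1$. By (18), the average in (23) is nonpositive.

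In case (b), we have $\varepsilon\le\delta/54$, $m\le1+\ln(1/\delta)$ and $h(\varepsilon)/\varepsilon\ge\ln(1/\varepsilon)+1-\varepsilon$. It follows that $\lambda_0>1$ and $g(1)=\varepsilon m-h(\varepsilon)<0$. Thus $\lambda\le\lambda_*<1$. Since $g(\lambda)\ge0$, (12) gives
$$\nu\ge\frac{h(\varepsilon)}\varepsilon-m\ge\ln\frac\delta\varepsilon-\varepsilon\ge\frac{3.9}{1-\delta}.\tag{25}$$
By (19) and the first inequality in (25),
$$S\le\varepsilon m+\varepsilon\nu c+1.1\,\varepsilon c\ln(1/c).$$
It therefore suffices to check that $\nu^2\ge2.2\,t$.

Let $\xi=(1-\delta)t$. The ratio inside the logarithm in (24) is at most $1+t$ and at most $1+1/\delta$. It is therefore at most $(1-\delta)(1+t)+\delta(1+1/\delta)=2+\xi$, and $\nu\ge\xi-\ln(2+\xi)$. If $\xi\ge6$, this gives $\nu\ge0.65\,\xi$. If $\xi<6$, we use $\nu\ge3.9$. In both cases $\xi\le1.6\,\nu$. By (25),
$$2.2\,t\le\frac{3.52\,\nu}{1-\delta}\le\nu^2 .$$
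The average in (23) is again nonpositive. ∎

### C. Proofs of Proposition 3 and Corollary 4

*Proof of Proposition 3.* (a) Let $\varepsilon\le\delta$. Apply (5) to pairs of channel uses, with uniform inputs and $U=X_2-X_1 \bmod q$. Given $U$, the relay misses $X_1$ with probability $\varepsilon^2$, and the destination misses it with probability $\delta^2$. Let $\hat Z$ be the relay's copy of $X_1$, erased further to a total probability $p\in[\varepsilon^2,1]$.

Then $I(U;Z)=(1-\varepsilon)^2L$ and $I(X;\hat Z,Y|U)=(1-\delta^2p)L$. When the two terms in (5) are equal, the side condition reduces to $2(\delta-\varepsilon)\ge\delta^2-\varepsilon^2$, which holds. Hence, for every $q$ and for $\delta^2p\le\varepsilon^2$,
$$\Gamma_q\Big(r_0+\frac{\varepsilon^2-\delta^2p}2\Big)\le\frac{h(\varepsilon^2)-p\,h(\varepsilon^2/p)}2.\tag{26}$$

If $\varepsilon=\delta$, let $p\to1$. The slope of this bound at $r_0$ is $-\delta^{-2}\ln(1-\delta^2)$, which is smaller than $\Phi'(r_0)=-\delta^{-1}\ln(1-\delta)$.

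If $\varepsilon=\delta e^{-b/(1-\delta)}$, take $p=\varepsilon^2$. By convexity, $\Gamma_q(r)\le(r-r_0)/\lambda$ near $r_0$, where $\lambda=(1-\delta^2)/(1+2\ln(1/\varepsilon))$. As $\delta\to1$,
$$\frac{g(\lambda)}{\varepsilon\lambda}=\frac{(1-\delta)\ln(1/\varepsilon)-\delta}{1+\delta}+o(1)\longrightarrow\frac{b-1}2<0 .$$
Thus $\lambda>\lambda_*$ for $\delta$ close to $1$, while $\Gamma$ has slope $1/\lambda_*$ at $r_0$.

(b) In (5), let $U$ be a uniform bit, let $X$ differ from $U$ with probability $\theta$, and let $\hat Z=\mathbf 1\{Z=U\oplus1\}$. Then $\hat Z$ differs from $X\oplus U$ with probability $\varepsilon\theta$. As $\theta\to0$, the first term in (5) is at least
$$(1-\varepsilon)\ln2+\varepsilon h(\theta)-\delta h(\varepsilon\theta)=r_0\ln2+(1+o(1))\,\varepsilon(1-\delta)\,\theta\ln\frac1\theta .$$
The overhead is $I(Z;\hat Z|U,X)=\theta h(\varepsilon)$, which is negligible compared with the gain in rate. The side condition holds for small $\theta$, because $H(\hat Z)\to0$ while $C_{\rm RD}\ge(\delta-\varepsilon)\ln2$. ∎

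*Proof of Corollary 4.* Consider reliable linear schemes of rate $r\ln2$. Counting dimensions at the destination shows that the relay sends at least $(r-1+\delta-o(1))n$ linear functions of $M$.

Now run one such scheme on $k$ independent messages, with common erasure patterns and a common header. This is a scheme for $q=2^k$. It satisfies $I(J;E|X)=H(N)$, and $I(X;Y,J)/(nL)$ does not depend on $k$. Apply (7) and Lemma 5(b), let $k\to\infty$, and then let $n\to\infty$. By (4), $\liminf H(N)/n\ge\Gamma(r)$. This proves the converse.

For achievability, use a random linear code at the source. In decode-and-forward, the relay solves for $M$ and sends $(\delta-\varepsilon+o(1))n$ random parities. In compress-and-forward, the header names a set of $(p+o(1))n$ positions that contains the relay's erasures. By the covering lemma, $n(\Phi(1-\delta p)+o(1))$ nats suffice for this. The relay then sends $(\delta(1-p)+o(1))n$ random parities of the remaining bits, after which the destination knows $(1-\delta p-o(1))n$ coded bits.

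Rare failures at the relay are announced in the header. Both schemes are linear, and so is their concatenation. The final assertion follows from Proposition 3(b). ∎

## IV. Numerical Results

All values in this section are in bits per channel use.

The table shows the limiting overhead for $(\varepsilon,\delta)=(0.4,0.2)$, which falls under case (i). The second row gives the overhead of sending the exact erasure pattern for as large a fraction of the block as the rate requires.

| $r$ | 0.84 | 0.86 | 0.88 | 0.90 | 0.92 |
|---|---|---|---|---|---|
| $\lim_q\Gamma_q(r)$ | 0.171 | 0.281 | 0.420 | 0.610 | 0.971 |
| Exact pattern | 0.324 | 0.485 | 0.647 | 0.809 | 0.971 |

For $(\varepsilon,\delta)=(0.85,0.5)$ and $r=0.54$, the limiting overhead is $0.253$. The choice $\gamma=0.006$ in Remark 2 shows that (1) cannot certify more than $0.244$.

The pair $(\varepsilon,\delta)=(0.001,0.1)$ falls under case (ii). The limiting overhead is linear with slope $11.74$ from $r_0=0.999$ to $r\approx0.99982$. Inside this interval, chaining is asymptotically optimal and improves on both strategies of Section II-C.

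The binary example of [5] and [6] has $\varepsilon=0.5$, $\delta=0.85$ and $C_{\rm RD}=0.99125$. It lies outside cases (i) and (ii), and chaining achieves $0.545$ there. By (26) with $p=\varepsilon^2$, the rate $0.5347$ is achievable with $C_{\rm RD}\approx0.7903$. Combining this point with compress-and-forward at $C_{\rm RD}=1.425$ and rate $0.575$ gives the rate $0.547$.

## V. Concluding Remarks

We have determined the capacity of the erasure relay channel up to a term that vanishes with the packet length, for a weak relay, for a very strong relay, and at high rates. In these regimes, no structure in the code and no processing at the relay improves on the limiting overhead of chaining.

Two questions remain open. The first concerns the range $\delta e^{-4/(1-\delta)}<\varepsilon\le\delta$ at low rates. Proposition 3 shows that short inner codes help in part of this range, so the answer there must take a different form. The second is the capacity for a fixed packet length. Our proof neglects terms of order $1/L$, and Proposition 3(b) shows that sparse nonlinear codes can exploit short packets near the decode-and-forward point. We do not know whether compress-and-forward is exactly optimal for the binary channel at high rates.
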